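\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}

\title{A Short Correctness Proof for SAT-Based Proxy Experiment Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal effect that observational data leave undetermined can often be recovered by experimenting on cheaper variables.
\citet{elahi} reduced the search for the cheapest such experiment to maximum satisfiability.
Their main theorem says that a layered 3-SAT formula accepts exactly the interventions that hit every hedge, and its proof analyzes the convergence of an alternating graph search.
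We give a short proof that needs no convergence analysis.
It removes vertex sets along arbitrary empty cuts and assigns the $t$-th set to layer $t$ or $t+1$, according to the type of the cut.
The formula is unchanged, the argument uses only the definitions, and the theorem for multiple districts follows.
\end{abstract}

\section{Introduction}

Unmeasured confounding can prevent the identification of a causal effect, and experimenting on the treatment itself may be out of reach.
One can then intervene on other variables, chosen to destroy the graphical obstructions to identification, which are called \emph{hedges} \citep{shpitser}.

\begin{example}\label{ex:small}
Consider an outcome $s$ and three variables with the edges
\[
v_0\to s,\quad v_0\leftrightarrow s,\qquad
v_1\to s,\quad v_1\leftrightarrow v_0,\qquad
v_2\to v_1,\quad v_2\leftrightarrow s.
\]
Inside a hedge for $\{s\}$, each vertex needs both a directed and a bidirected path to $s$.
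Once we intervene on $v_0$, the vertex $v_1$ has no bidirected path and can be discarded.
After that, $v_2$ has no directed path.
This one intervention therefore destroys all hedges.
\end{example}

\citet{akbari} introduced the problem of finding a minimum-cost intervention for identification (MCID) and showed that it is NP-hard.
It is a hitting set problem in which the number of hedges can be exponential.
\citet[Theorem~1]{elahi} expressed all of these constraints by one 3-SAT formula with $m+1$ layers of clauses, where $m$ counts the candidate vertices.
Odd layers concern directed edges, and even layers concern bidirected edges.
This theorem is the basis of their exact algorithms.
Later work studies experiments for partial identification \citep{maringgele} and the breaking of hedges by new measurements \citep{vaananen}, but we know of no other proof of the theorem.

The delicate point is to fit a satisfying assignment into $m+1$ layers.
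\citet{elahi} let layer $j$ record step $j$ of an alternating search, and they verify the directed and the bidirected clauses separately.
They then count the steps at which some variable changes, distinguish two cases, and show that a search that stalls too early has found a hedge.
Their converse is an induction on layers, with a propagation argument for each edge type.

Our contributions are the following.
\begin{itemize}
\item We prove the theorem by giving each vertex a single label, chosen between two consecutive integers.
The bound $m+1$ holds by construction, so the alternating search, the case distinction and the analysis of stalling all disappear.
Both edge types and both directions rest on one observation about cuts.
\item We deduce the extension to multiple districts \citep[Theorem~2]{elahi}.
\item As a by-product, we show that exactly one layer can be saved in the worst case.
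\end{itemize}

Several ingredients are borrowed.
Repeatedly discarding vertices that fail one of two connectivity requirements is the principle behind the ID algorithm \citep{shpitser} and the hedge hull algorithm \citep{akbari}.
It also underlies algorithms for common connected components \citep{buixuan}.
Describing reachability by cuts is standard, as is certifying a fixed-point property by vertex ranks \citep[e.g.,][]{jurdzinski}.
Our `only if' direction uses the invariant of \citet{elahi}, examined at the first layer where it fails.
What we add is the rule for assigning cuts to layers, which replaces the convergence argument.

\section{Problem formulation}\label{sec:problem}

Let $\GG$ be an acyclic directed mixed graph (ADMG) on a finite set $V$.
It has directed edges $u\to v$, which form no cycle, and bidirected edges $u\leftrightarrow v$.
We write $\GG[W]$ for the subgraph induced by $W\subseteq V$.
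A nonempty set $W$ is a \emph{district} if the bidirected edges of $\GG[W]$ connect it.
We use the same notion of hedge as \citet{akbari} and \citet{elahi}.

\begin{definition}[Hedge and hedge hull]\label{def:hedge}
A \emph{hedge} for a district $S$ is a district $W\supsetneq S$ such that every vertex of $W$ has a directed path to $S$ in $\GG[W]$, paths of length zero being allowed.
The \emph{hedge hull} $\HH$ of $S$ is the union of $S$ and all its hedges.
\end{definition}

\paragraph{The MCID problem.}
For disjoint $X,Y\subseteq V$, let $S$ be the set of ancestors of $Y$ in $\GG[V\setminus X]$, and let $S_1,\dots,S_r$ be the maximal districts of $\GG[S]$.
A set $\II\subseteq V$ \emph{serves} $S_\ell$ if it is disjoint from $S_\ell$ and meets every hedge for $S_\ell$.
A family of intervention sets is \emph{feasible} if each $S_\ell$ is served by some member.
Given vertex costs $C(v)\geq0$, MCID asks for a feasible family of least total cost.

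Feasibility matters because it is equivalent to the identifiability of $\mathbb{P}_X(Y)$ from the corresponding interventional distributions \citep{lee,kivva}.
The theorems below concern feasibility itself, and their proofs do not use this equivalence.

\section{Correctness of the SAT reformulation}\label{sec:sat}

We treat a single district first and then pass to the general case.
Complete proofs are collected in Appendix~\ref{app:proofs}.

\subsection{Hitting hedges as a SAT problem}\label{sec:main}

Fix a district $S$ with hedge hull $\HH$, and put $m=|\HH\setminus S|$.
To handle the two edge types together, define
\[
E_j=\begin{cases}
\{(u,v)\in\HH^2: u\to v\} & \text{for odd } j,\\
\{(u,v)\in\HH^2: u\leftrightarrow v\} & \text{for even } j.
\end{cases}
\]
We call the members of $E_j$ \emph{arcs}.
A bidirected edge contributes one arc in each direction.

\paragraph{SAT construction.}
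The formula $F$ of \citet{elahi} has variables $x_{v,j}$ for $v\in\HH\setminus S$ and $0\leq j\leq m+1$.
For $v\in S$, the symbol $x_{v,j}$ stands for the constant $1$.
The clauses are
\begin{align}
&\neg x_{u,j-1}\lor x_{u,j}\lor\neg x_{v,j}
&&\text{for } 1\leq j\leq m+1 \text{ and } (u,v)\in E_j,\label{eq:edge}\\
&\neg x_{v,m+1}
&&\text{for } v\in\HH\setminus S.\label{eq:last}
\end{align}

\begin{restatable}[Elahi et al., Theorem 1]{theorem}{thmsat}\label{thm:sat}
Let $\II\subseteq\HH\setminus S$.
The formula $F$ has a satisfying assignment with $x_{v,0}=0$ for $v\in\II$ and $x_{v,0}=1$ for $v\in\HH\setminus\II$ if and only if $\II$ meets every hedge for $S$.
\end{restatable}

It follows that minimizing $\sum_{v\in\HH\setminus S}(1-x_{v,0})C(v)$ over the satisfying assignments of $F$ gives a cheapest set that serves $S$.
This is the weighted partial MAX-SAT formulation of MCID.

To prove the theorem, we restate Definition~\ref{def:hedge} in terms of cuts.

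\begin{restatable}{lemma}{lemcut}\label{lem:cut}
A set $W$ with $S\subsetneq W\subseteq\HH$ is a hedge for $S$ if and only if, for every $j$ and every nonempty $D\subseteq W\setminus S$, some arc of $E_j$ leads from $D$ to $W\setminus D$.
\end{restatable}

So when no hedge remains, we can remove sets $D_1,D_2,\dots$ until only $S$ is left, where each set sends no arc of one of the two types to what remains.
Each set should be switched off at a layer of that type.
Giving every set its own layer could take $2m$ layers.
However, sets may share a layer, as long as their order is not reversed.
One of the layers $t$ and $t+1$ has the type that $D_t$ needs, and choosing it never reverses the order.
In Example~\ref{ex:small}, the set $D_1=\{v_1\}$ takes the even member of $\{1,2\}$, and $D_2=\{v_2\}$ takes the odd member of $\{2,3\}$.

\paragraph{Multiple districts.}
Let $S_1,\dots,S_r$ be as in Section~\ref{sec:problem}, with hedge hulls $\HH_1,\dots,\HH_r$.
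For $k,\ell\in\{1,\dots,r\}$, let $F_{k,\ell}$ be a copy of the single-district formula for $S_\ell$.
Its variables with $j=0$ are written $x_{v,0,k}$ and are shared by all copies with the same $k$.
Its variables $x_{v,j,k,\ell}$ with $j\geq1$ are private.
The constants attached to $S_\ell$ are now variables too, forced to $1$ by unit clauses of $F_{k,\ell}$.
With selector variables $z_{k,\ell}$, the formula of \citet[Algorithm~3]{elahi} is
\[
F^{\mathrm{mult}}=
\bigwedge_{\ell}\,(z_{1,\ell}\lor\dots\lor z_{r,\ell})
\ \land\
\bigwedge_{k,\ell}\ \bigwedge_{\text{clauses } c \text{ of } F_{k,\ell}}(c\lor\neg z_{k,\ell}).
\]

\begin{restatable}[Elahi et al., Theorem 2]{theorem}{thmmult}\label{thm:mult}
Let $\II_1,\dots,\II_r\subseteq V$.
The formula $F^{\mathrm{mult}}$ has a satisfying assignment in which every $\ell$ admits a $k$ with
\[
\text{(i) } z_{k,\ell}=1,\qquad
\text{(ii) } x_{v,0,k}=0 \text{ on } \II_k,\qquad
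\text{(iii) } x_{v,0,k}=1 \text{ on } \HH_\ell\setminus(S_\ell\cup\II_k)
\]
if and only if the family $\{\II_1,\dots,\II_r\}$ is feasible.
\end{restatable}

\begin{remark}
Being a copy of the single-district formula, $F_{k,\ell}$ involves only $\GG[\HH_\ell]$.
This follows the description in the text of \citet{elahi}; their pseudocode leaves the restriction implicit.
The restriction is needed.
For the graph $s_2\to s_1$ with $S_\ell=\{s_\ell\}$, the family $\II_1=\emptyset$, $\II_2=\{s_1,s_2\}$ is feasible, and both districts must use $k=1$.
Then $x_{s_2,0,1}=1$, which would be impossible if $F_{1,1}$ ranged over the whole graph.
\end{remark}

\subsection{The number of layers}\label{sec:layers}

Let $F^{(L)}$ be the formula obtained by writing $L$ in place of $m+1$ in \eqref{eq:edge} and \eqref{eq:last}.
The next result is not needed for the theorems above.
It shows that our rule for choosing layers is optimal in the worst case.

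\begin{restatable}{proposition}{prplayers}\label{prp:layers}
For $m\geq1$, Theorem~\ref{thm:sat} remains true for $F^{(m)}$.
For every $m\geq2$, there is an ADMG on which it fails for $F^{(m-1)}$.
\end{restatable}

\section{Conclusion}

A hedge has arcs of both types across every cut that separates some of its vertices from $S$.
Each layer of the formula of \citet{elahi} asks for a cut with no arc of one type.
We matched these two descriptions directly, by placing the $t$-th cut in layer $t$ or $t+1$.
This proves the formula correct without following any particular search algorithm.

\appendix

\section{Missing proofs}\label{app:proofs}

\subsection{Results of Section~\ref{sec:main}}

\lemcut*
\begin{proof}
Since $S$ is a district, $W$ is a hedge exactly when, for both parities of $j$, every vertex of $W$ reaches $S$ along arcs of $E_j$ inside $W$.
If this holds, a path from a vertex of $D$ to $S$ contains an arc from $D$ to $W\setminus D$.
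If it fails for some $j$, the vertices of $W$ that do not reach $S$ form a nonempty set $D\subseteq W\setminus S$ with no arc of $E_j$ to $W\setminus D$.
\end{proof}

\thmsat*
\begin{proof}
\emph{Proof of `if.'}
Start with $W_1=\HH\setminus\II$ and repeat the following for $t=1,2,\dots$, as long as $W_t\neq S$.
The set $W_t$ avoids $\II$, so it is not a hedge.
Lemma~\ref{lem:cut} gives a nonempty $D_t\subseteq W_t\setminus S$ and an index $j_t$ such that
\begin{equation}\label{eq:cut}
\text{no arc of } E_{j_t} \text{ leads from } D_t \text{ to } W_{t+1}:=W_t\setminus D_t.
\end{equation}
Only the parity of $j_t$ matters, so we take $j_t\in\{t,t+1\}$.
There are at most $m$ rounds, and hence $1\leq j_1\leq j_2\leq\dots\leq m+1$.

Label the vertices by $\tau=0$ on $\II$, $\tau=j_t$ on $D_t$, and $\tau=\infty$ on $S$.
Set
\[
x_{v,j}=1\iff j<\tau(v).
\]
This assignment has the required values at $j=0$ and on $S$, and it satisfies \eqref{eq:last}.
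A clause \eqref{eq:edge} with $(u,v)\in E_j$ is false only if $\tau(u)=j<\tau(v)$.
In that case $u\in D_t$ for some $t$ with $j_t=j$.
Also $v\in W_{t+1}$, because all labels outside $W_{t+1}$ are at most $j_t$.
This contradicts \eqref{eq:cut}.

\medskip
\emph{Proof of `only if.'}
Suppose that the assignment satisfies $F$ and that some hedge $W$ avoids $\II$.
The set $D=\{w\in W:x_{w,j}=0\}\subseteq W\setminus S$ is empty for $j=0$ and, by \eqref{eq:last}, nonempty for $j=m+1$.
Take the least $j$ for which it is nonempty.
Lemma~\ref{lem:cut} gives an arc $(u,v)\in E_j$ from $D$ to $W\setminus D$.
Then $x_{u,j-1}=1$, $x_{u,j}=0$ and $x_{v,j}=1$, which violates \eqref{eq:edge}.
\end{proof}

\thmmult*
\begin{proof}
Every hedge for $S_\ell$ lies in $\HH_\ell$, so it meets $\II_k$ exactly when it meets $\II_k\cap\HH_\ell$.

\medskip
\emph{Proof of `if.'}
For all $v\in V$ and all $k$, set $x_{v,0,k}=0$ exactly when $v\in\II_k$.
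Set $z_{k,\ell}=1$ exactly when $\II_k$ serves $S_\ell$.
By feasibility, every $\ell$ has such a $k$, which gives (i)--(iii) and the clause $z_{1,\ell}\lor\dots\lor z_{r,\ell}$.
Whenever $z_{k,\ell}=1$, Theorem~\ref{thm:sat} applied to $\II_k\cap\HH_\ell$ provides values of the private variables that satisfy $F_{k,\ell}$.
All remaining clauses contain a true literal $\neg z_{k,\ell}$.

\medskip
\emph{Proof of `only if.'}
Given $\ell$, choose $k$ with (i)--(iii).
By (i), the assignment satisfies $F_{k,\ell}$.
Its unit clauses give $x_{v,0,k}=1$ on $S_\ell$, so (ii) yields $\II_k\cap S_\ell=\emptyset$.
By (ii), (iii) and Theorem~\ref{thm:sat}, the set $\II_k\cap\HH_\ell$ meets every hedge for $S_\ell$.
Thus $\II_k$ serves $S_\ell$.
\end{proof}

\subsection{Results of Section~\ref{sec:layers}}

\prplayers*
\begin{proof}
The `only if' argument for Theorem~\ref{thm:sat} works with any number of layers.
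If $m\geq1$, a hedge exists, so a set $\II$ that meets every hedge is nonempty.
The `if' argument then has at most $m-1$ rounds, and its finite labels are at most $m$.
This proves the first claim.

For the second, take $S=\{s\}$ and vertices $v_0,\dots,v_{m-1}$, with the edges $v_0\to s$, $v_0\leftrightarrow s$, and
\[
v_i\to s,\ \ v_i\leftrightarrow v_{i-1}\quad(i\text{ odd}),
\qquad\qquad
v_i\leftrightarrow s,\ \ v_i\to v_{i-1}\quad(i\geq2\text{ even}).
\]
This is an ADMG in which every vertex reaches $s$ by a path of each type, so the hedge hull is the whole vertex set.
For $i\geq1$, the only arc of $E_{i+1}$ that leaves $v_i$ is $(v_i,v_{i-1})$.
A hedge containing $v_i$ therefore contains $v_{i-1}$, and so $\II=\{v_0\}$ meets every hedge.

For this $\II$, the clauses \eqref{eq:edge} force $x_{v_i,j}=1$ whenever $i\geq\max(j,1)$.
Indeed, this holds for $j=0$.
Assume it for $j-1$, and let $i\geq j$.
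If $i-j$ is even, the arc $(v_i,s)\in E_j$ forces $x_{v_i,j}=1$.
If $i-j$ is odd, the previous case gives $x_{v_{i-1},j}=1$, and the arc $(v_i,v_{i-1})\in E_j$ forces $x_{v_i,j}=1$.
In particular $x_{v_{m-1},m-1}=1$, which violates a final clause of $F^{(m-1)}$.
\end{proof}

\end{document}
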